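# Lipschitz Realization and Rigidity of Fixed Point Sets of Quasi-Nonexpansive Mappings in Strictly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $W$-mapping lemma of Cholamjiak and Suantai concerns Lipschitz quasi-nonexpansive mappings in strictly convex Banach spaces. We ask whether its Lipschitz hypothesis restricts the fixed point sets that can occur. If the space is uniformly convex in every direction, every bounded fixed point set of a quasi-nonexpansive self-mapping of a closed convex set is also that of a $(1+\varepsilon)$-Lipschitz one. Neither of these two assumptions can be dropped. We construct a strictly convex norm on $\mathbb R^4$ for which a plane is the range of a quasi-nonexpansive retraction, although the identity is the only continuous quasi-nonexpansive mapping fixing that plane pointwise. Other norms separate any given Hölder exponent from all larger ones, and Lipschitz quasi-nonexpansive mappings from nonexpansive ones. For mappings defined on the whole space, four is the least possible dimension. Every infinite-dimensional strictly convex Banach space has an equivalent strictly convex norm that admits a bounded counterexample.

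## 1. Introduction

Throughout, $X$ is a real strictly convex Banach space and $C\subset X$ is nonempty, closed, and convex. We write $F(T)$ for the fixed point set of $T:C\to C$, and we call $T$

1. *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ on $C$, and *nonexpansive* if this holds with $L=1$;
2. *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in F(T)$;
3. a *retraction onto $\Omega$* if $T(C)=F(T)=\Omega$.

Atsushiba and Takahashi [1] merged nonexpansive mappings $T_1,\dots,T_N$ into a single one by the recursion
$$U_0=I,\qquad U_k=\beta_kT_kU_{k-1}+(1-\beta_k)I,\qquad W=U_N. \tag{1.1}$$
Cholamjiak and Suantai extended this device as follows and built a hybrid algorithm on it.

**Theorem 1.1** (see [2, Lemma 2.6]). *Let $T_1,\dots,T_N:C\to C$ be Lipschitz quasi-nonexpansive mappings with a common fixed point, and let the weights $\beta_i$ be positive with sum $1$. Then $W$ is Lipschitz and quasi-nonexpansive, and $F(W)=\bigcap_iF(T_i)$.*

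This theorem weakens nonexpansiveness but keeps a Lipschitz condition. Does the weakening produce new solution sets, and does the Lipschitz condition exclude any? To make the questions precise, let
$$\mathcal N(C)\subset\mathcal L(C)\subset\mathcal K(C)\subset\mathcal Q(C) \tag{1.2}$$
be the families of nonempty fixed point sets of self-mappings of $C$ that are, respectively, nonexpansive, Lipschitz quasi-nonexpansive, continuous quasi-nonexpansive, and quasi-nonexpansive. In a Hilbert space each family consists of all nonempty closed convex subsets of $C$. There, Bauschke, Chen, and Wang [3] showed that a projection method converges for quasi-nonexpansive mappings under a closedness condition weaker than continuity.

In Banach spaces the two ends of (1.2) have been studied. For reflexive $X$, Bruck [4] identified $\mathcal N(C)$ with the nonexpansive retracts of $C$. The members of $\mathcal Q(X)$ are the *optimal sets* of Beauzamy and Maurey, who proved the following.

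**Theorem 1.2** (see [5, 6]). *If $X$ is also reflexive and smooth, every linear subspace in $\mathcal Q(X)$ is the range of a linear projection of norm at most one.*

In general Banach spaces this fails, by an example of Lindenstrauss [7]. Ciesielski and Lewicki [6] survey the subject and give further conditions under which such sets are nonexpansive retracts. We know of no earlier work on the two middle families in (1.2).

Motivated by Theorem 1.1, we prove the following results.

* If $X$ is uniformly convex in every direction, each bounded member of $\mathcal Q(C)$ lies in $\mathcal L(C)$ (Theorem 3.1).
* For suitable strictly convex norms on $\mathbb R^4$, all quasi-nonexpansive mappings fixing a certain plane move points along a prescribed direction field (Theorem 3.2). Consequently each inclusion in (1.2) can be strict for $C=X=\mathbb R^4$ (Theorem 3.3), whereas none is strict for $C=X$ and $\dim X\le3$ (Lemma 2.6).
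* Every infinite-dimensional $X$ has an equivalent strictly convex norm whose unit ball $B$ satisfies $\mathcal K(B)\ne\mathcal Q(B)$ (Theorem 3.4).

## 2. Preliminaries and Lemmas

The space $X$ is *uniformly convex in every direction* [8] if, for each $z\ne0$, the conditions
$$\|a_n\|\le1,\qquad \|b_n\|\le1,\qquad a_n-b_n=\lambda_nz,\qquad \|a_n+b_n\|\to2$$
force $\lambda_n\to0$. Uniformly convex spaces have this property, and hence so do finite-dimensional strictly convex spaces. We will also use that the sum of a strictly convex norm and a seminorm is a strictly convex norm.

**Lemma 2.1** (see [9]). *Every member of $\mathcal Q(C)$ is closed and convex.*

**Lemma 2.2** (see [4]). *If $X$ is reflexive, every member of $\mathcal N(C)$ is the range of a nonexpansive retraction of $C$.*

**Lemma 2.3** (see [10] and [11, Chapter 7]). *If there is an $L$-Lipschitz retraction of a Banach space onto a reflexive subspace, then there is a linear projection onto that subspace of norm at most $L$.*

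**Lemma 2.4.** *In an infinite-dimensional Banach space $Z$ there are vectors $z_n$ and a weak\* null sequence $f_n\in Z^*$ such that*
$$\|f_n\|=1,\qquad \|z_n\|\le4,\qquad f_n(z_n)=1,\qquad |f_m(z_n)|\le\tfrac12\quad(m\ne n). \tag{2.1}$$

*Proof.* The Josefson–Nissenzweig theorem [12, Chapter XII] provides a weak\* null sequence $(g_k)$ of norm-one functionals. Suppose that $f_m,z_m$ are chosen for $m<n$, and put $E=\operatorname{span}\{f_m:m<n\}$.

We claim that $d(g_k,E)\ge1/3$ for large $k$. Otherwise, along a subsequence, $\limsup\|g_k-g\|\le1/3$ for some $g\in E$. This gives $\|g\|\ge2/3$, while weak\* lower semicontinuity gives $\|g\|\le1/3$.

Take $f_n=g_k$, where $k$ exceeds all indices used so far and is so large that $d(g_k,E)\ge1/3$ and $|g_k(z_m)|\le1/2$ for $m<n$. The restriction of $f_n$ to $\bigcap_{m<n}\ker f_m$ has norm $d(f_n,E)$, so we can choose $z_n$ in this subspace. □

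The next lemma combines Bruck's countable convex combinations [13] with a partition of unity argument.

**Lemma 2.5.** *Let $\emptyset\ne\Omega\subset C$. Suppose that each $x\in C\setminus\Omega$ has a relatively open neighborhood $O_x\subset C$ and a Lipschitz mapping $S_x:O_x\to C$ such that*
$$S_xy\ne y,\qquad \|S_xy-p\|\le\|y-p\|\qquad(y\in O_x,\ p\in\Omega). \tag{2.2}$$
*Then, for each $\varepsilon>0$, there is a $(1+\varepsilon)$-Lipschitz quasi-nonexpansive mapping $T:C\to C$ with $F(T)=\Omega$.*

*Proof.* By (2.2), $O_x\cap\Omega=\emptyset$. We may assume that $O_x$ is bounded. By Stone's theorem [14], the cover $\{O_x\}$ of $C\setminus\Omega$ has an open refinement $\bigcup_{k\ge1}\mathcal O_k$ in which each $\mathcal O_k$ consists of pairwise disjoint sets. For each member $O$, choose $O_x\supset O$ and put $g_O=(S_x-I)|_O$. After splitting each $\mathcal O_k$ into countably many subfamilies, we may assume that every $g_O$ with $O\in\mathcal O_k$ is $M_k$-Lipschitz and bounded by $M_k$.

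Define
$$G_ky=\min\{1,d(y,C\setminus O)\}\,g_O(y)\qquad(y\in O\in\mathcal O_k),$$
and $G_k=0$ elsewhere on $C$. On each $O\in\mathcal O_k$ this mapping is $2M_k$-Lipschitz. If $y,y'$ do not lie in a common member of $\mathcal O_k$, then both $\|G_ky\|$ and $\|G_ky'\|$ are at most $M_k\|y-y'\|$. Thus $G_k$ is $2M_k$-Lipschitz on $C$. By convexity,
$$y+G_ky\in C,\qquad \|y+G_ky-p\|\le\|y-p\|\qquad(y\in C,\ p\in\Omega).$$

Choose $c_k>0$ with $c_0:=1-\sum_{k\ge1}c_k>0$ and $2\sum_{k\ge1}c_kM_k\le\varepsilon$, and set
$$Ty=y+\sum_{k\ge1}c_kG_ky=c_0y+\sum_{k\ge1}c_k(y+G_ky). \tag{2.3}$$
Then $T$ is $(1+\varepsilon)$-Lipschitz, maps $C$ into $C$, and fixes $\Omega$ pointwise. If $y\notin\Omega$, some $G_ky$ is nonzero. Strict convexity then gives $\|Ty-p\|<\|y-p\|$ for every $p\in\Omega$, which proves the remaining assertions. □

The last lemma follows the classical method of describing fixed point sets by half-spaces; compare [5, 15, 16]. We include it to show that the dimension of our examples is minimal.

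**Lemma 2.6.** *If $\dim X\le3$, then $\mathcal N(X)=\mathcal Q(X)$.*

*Proof.* Call a nonempty closed set $\Omega$ an *existence set* if, for each $x$, it meets the compact convex set
$$K_x=\{y:\|y-p\|\le\|x-p\|\text{ for all }p\in\Omega\}.$$
We make three observations, valid in any finite dimension.

(a) *If $T$ is quasi-nonexpansive, $F(T)$ is an existence set.* Indeed, $T(K_x)\subset K_x$, so $T$ fixes the unique point of $K_x$ nearest to a given $p\in F(T)$.

(b) *If $\Omega$ is a convex existence set and $q\in\Omega$, the tangent cone $\overline{\bigcup_n n(\Omega-q)}$ is an existence set.* The sets $n(\Omega-q)$ are increasing existence sets containing $0$. The points they provide for $x$ have norm at most $\|x\|$, and any cluster point of them works for the cone.

(c) *If $f\ne0$ is linear and $\ker f$ or $\{f\le0\}$ is an existence set, there is $z$ with $f(z)=1$ and $\|I-f(\cdot)z\|\le1$.* Take $x$ with $f(x)=1$. The convex set $K_x$ contains $x$ and a point where $f\le0$, so it contains some $y\in\ker f$. For $z=x-y$ we get $\|k\|\le\|k+z\|$ for all $k\in\ker f$, and homogeneity gives the claim.

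In the situation of (c), the mapping $x\mapsto x-\max\{f(x)-c,0\}z$ is a retraction onto $\{f\le c\}$. It is nonexpansive because it is continuous and its two affine pieces are nonexpansive.

Now let $\Omega\in\mathcal Q(X)$. Translate so that $0$ is in its relative interior, and put $E=\operatorname{span}\Omega$. By (a) and (b), $E$ is an existence set. Since $E$ has dimension or codimension at most one, the Hahn–Banach theorem or (c) gives a linear projection $P$ onto $E$ with $\|P\|\le1$. This settles the case $\Omega=E$.

Otherwise, $\Omega$ is the intersection of its supporting half-spaces in $E$ at boundary points with a unique supporting hyperplane [17, Theorem 18.8]. By separability, a sequence $(H_j)_{j\ge1}$ of these suffices, with repetitions allowed. Applying (b) and (c) inside $E$ gives nonexpansive retractions $Q_j:E\to H_j$. They all fix $0$, so $S=\sum_j2^{-j}Q_j$ is well defined and nonexpansive. If $Sx=x$, then $\|Q_jx\|\le\|x\|$ and strict convexity force $Q_jx=x$ for all $j$. Hence $F(SP)=F(S)=\Omega$. □

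## 3. Realization and Rigidity Theorems

We first give a situation in which the Lipschitz hypothesis excludes no fixed point set.

**Theorem 3.1.** *Let $X$ be uniformly convex in every direction. Let $T:C\to C$ be quasi-nonexpansive, not necessarily continuous, with $F(T)$ bounded. Then, for each $\varepsilon>0$, there is a $(1+\varepsilon)$-Lipschitz quasi-nonexpansive self-mapping of $C$ with fixed point set $F(T)$.*

*Proof.* Fix $x\in C\setminus F(T)$ and put $m=(x+Tx)/2$. For $p\in F(T)$, the number $r=\|x-p\|$ lies in a fixed interval $[r_0,r_1]$ with $r_0>0$. The vectors $(x-p)/r$ and $(Tx-p)/r$ belong to the unit ball and differ by $(x-Tx)/r$. Hence there is $\delta>0$, independent of $p$, with $\|m-p\|\le(1-\delta)\|x-p\|$. For $y\in C$ with $\|y-x\|<\delta r_0$, we obtain
$$\|m-p\|\le\|x-p\|-\delta r_0<\|y-p\|\qquad(p\in F(T)). \tag{3.1}$$
Thus the constant mapping $S_x\equiv m$ satisfies (2.2), and Lemma 2.5 applies. □

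For unbounded sets, distant fixed points can remove the slack in (3.1). Write the points of $\mathbb R^4$ as $x=(v,w)$ with $v,w\in\mathbb R^2$, and put $V=\mathbb R^2\times\{0\}$. Let $|\cdot|$ be the Euclidean norm, $e_1,e_2$ the standard basis of $\mathbb R^2$, and $\mathbb S$ the unit circle.

**Theorem 3.2.** *Let $\rho:\mathbb R^2\to\mathbb R$ be bounded on $\mathbb S$, locally Lipschitz on $\{w_2\ne0\}$, and such that $\rho(\lambda w)=\lambda\rho(w)$ for all real $\lambda$. Put*
$$R(v,w)=(v+\rho(w)e_2,\,0).$$
*There is a strictly convex norm on $\mathbb R^4$ with the following properties.*

*(i) $R$ is a quasi-nonexpansive retraction onto $V$.*

*(ii) If $T:\mathbb R^4\to\mathbb R^4$ is quasi-nonexpansive and $V\subset F(T)$, then for each $x=(v,w)$ with $w_2\ne0$ there is a real number $t(x)$ such that*
$$Tx=x+t(x)(Rx-x). \tag{3.2}$$

*(iii) Every such $T$ other than the identity satisfies $F(T)=V$.*

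*Proof.* The proof has five steps. Put $e(s)=(\cos s,\sin s)$, $e^\perp(s)=(-\sin s,\cos s)$, $r(s)=\rho(e(s))$, and $M=\sup_{\mathbb S}|\rho|$.

*Step 1. Construct a continuous function $h:\mathbb S\times\mathbb R^2\to\mathbb R$, sublinear in its second variable, with*
$$h(-\theta,w)=h(\theta,-w),\qquad h(\theta,w)\ge\theta_2\,\rho(w). \tag{3.3}$$

There is a continuous function $\Lambda:(0,\pi)\to[1,\infty)$ such that
$$|\rho(w)-r(s)\langle e(s),w\rangle|\le\Lambda(s)\,|\langle e^\perp(s),w\rangle|\qquad(w\in\mathbb R^2). \tag{3.4}$$
To see this, let $s$ range over a compact subinterval and write $w=\xi e(s)+\zeta e^\perp(s)$. For a sufficiently small $\kappa>0$, homogeneity and the local Lipschitz condition bound the left side by a uniform multiple of $|\zeta|$ when $|\zeta|\le\kappa|\xi|$. When $|\zeta|>\kappa|\xi|$, the left side is at most $M(1+2/\kappa)|\zeta|$. So the best constant in (3.4) is bounded on compact subintervals. It therefore has a continuous majorant $\Lambda\ge1$, which we choose nonincreasing on $(0,\pi/2]$ and nondecreasing on $[\pi/2,\pi)$.

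Let $a(s)=c\int_0^s d\sigma/\Lambda(\sigma)$, with $c$ chosen so that $a(\pi)=\pi$. This is a homeomorphism of $[0,\pi]$, and the monotonicity of $\Lambda$ gives
$$\Lambda(s)\sin a(s)\le c\min\{s,\pi-s\}. \tag{3.5}$$
For $\theta=e(a(s))$ with $0<s<\pi$, define
$$h(\theta,w)=\theta_2\Big(r(s)\langle e(s),w\rangle+\Lambda(s)|\langle e^\perp(s),w\rangle|\Big). \tag{3.6}$$
Set $h(\pm e_1,w)=0$, and set $h(\theta,w)=h(-\theta,-w)$ when $\theta_2<0$. Continuity at $\theta=\pm e_1$ follows from (3.5) and $|r|\le M$. The inequality in (3.3) follows from (3.4) and the oddness of $\rho$.

*Step 2. Define the norm and prove (i).*

Put
$$\nu(v,w)=\max_{\theta\in\mathbb S}\{\langle\theta,v\rangle+2h(\theta,w)\},\qquad \|x\|=\tfrac12\big(|x|+\nu(x)\big). \tag{3.7}$$
The function $\nu$ is sublinear, and it is even by (3.3). Thus $\nu$ is a seminorm and $\|\cdot\|$ is a strictly convex norm. We have $\|(v,0)\|=|v|$, and (3.3) gives $\nu(v,w)\ge|v+2\rho(w)e_2|$. Therefore
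$$\|x\|\ge\tfrac12\big(|v|+|v+2\rho(w)e_2|\big)\ge|v+\rho(w)e_2|=\|Rx\|.$$
Since $R(x-p)=Rx-p$ for $p\in V$, assertion (i) follows.

*Step 3. Show that, for $\theta\in\mathbb S$ and $x=(v,w)$,*
$$\lim_{\tau\to\infty}\big(\|x+\tau(\theta,0)\|-\tau\big)=b_\theta(x):=\langle\theta,v\rangle+h(\theta,w). \tag{3.8}$$

For the Euclidean term, $|x+\tau(\theta,0)|-\tau\to\langle\theta,v\rangle$. For the other term,
$$\nu(v+\tau\theta,w)-\tau=\max_{\theta'\in\mathbb S}\big\{\langle\theta',v\rangle+2h(\theta',w)-\tau(1-\langle\theta',\theta\rangle)\big\}.$$
The maximizers tend to $\theta$, so this expression tends to $\langle\theta,v\rangle+2h(\theta,w)$. Averaging the two limits proves (3.8).

For later use, note that $b_\theta$ is sublinear and depends continuously on $\theta$. By (3.8) and (3.3),
$$|b_\theta(x)|\le\|x\|,\qquad b_\theta(Rx)\le b_\theta(x). \tag{3.9}$$

*Step 4. Show that if $x=(v,w)$ has $w_2\ne0$ and $b_\theta(x')\le b_\theta(x)$ for all $\theta$, then $x'=x+t(Rx-x)$ for some real $t$.*

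Write $x'=(v+u,w')$. The choices $\theta=\pm e_1$ give $u_1=0$. Next, $w$ is a nonzero multiple of $e(s)$ for some $s\in(0,\pi)$. Taking $\theta=\pm e(a(s))$ and dividing by $\sin a(s)$, we get
$$\pm\big(u_2+r(s)\langle e(s),w'-w\rangle\big)+\Lambda(s)|\langle e^\perp(s),w'\rangle|\le0. \tag{3.10}$$
Adding the two inequalities shows that $\langle e^\perp(s),w'\rangle=0$, so $w'=(1-t)w$ for some $t$. Then (3.10) gives $u_2=t\,r(s)\langle e(s),w\rangle=t\rho(w)$, as required.

*Step 5. Prove (ii) and (iii).*

Apply quasi-nonexpansiveness with $p=-\tau(\theta,0)$ and let $\tau\to\infty$. By Step 3, $b_\theta(Tx)\le b_\theta(x)$ for every $\theta$, and Step 4 gives (ii).

Suppose now that $F(T)$ contains $q=(\bar v,\bar w)$ with $\bar w\ne0$. Being closed and convex and containing $V$, the set $F(T)$ contains $q+V$. So (ii) also applies to the mapping $y\mapsto T(y+q)-q$. Consider $x=(v,w)$ with $w_2\notin\{0,\bar w_2\}$ and with $w,\bar w$ linearly independent. The second component of $Tx-x$ equals $-t(x)w$, and it is also a multiple of $w-\bar w$. Hence $t(x)=0$ and $Tx=x$. Such points are dense and $F(T)$ is closed, so $T=I$. □

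For $\gamma\ge0$, let $Y_\gamma$ be $\mathbb R^4$ with a norm constructed as above from
$$\rho_\gamma(w)=\operatorname{sgn}(w_2)\,|w_2|^\gamma\,|w|^{1-\gamma}\quad(w_2\ne0),\qquad \rho_\gamma(w_1,0)=0. \tag{3.11}$$

**Theorem 3.3.** *In each $Y_\gamma$, the mapping $R$ is a quasi-nonexpansive retraction onto $V$. Moreover, the following hold.*

*(i) The identity is the only continuous quasi-nonexpansive self-mapping of $Y_0$ that fixes $V$ pointwise.*

*(ii) If $0<\gamma<1$, then $R$ is $\gamma$-Hölder on bounded sets. The identity is the only quasi-nonexpansive self-mapping of $Y_\gamma$ that fixes $V$ pointwise and is locally Hölder with an exponent larger than $\gamma$.*

*(iii) In $Y_2$, the mapping $R$ is Lipschitz, but the identity is the only nonexpansive self-mapping that fixes $V$ pointwise.*

*Proof.* On $\mathbb S$ we have $\rho_\gamma(w)=\operatorname{sgn}(w_2)|w_2|^\gamma$. This function is $\gamma$-Hölder for $0<\gamma<1$ and Lipschitz for $\gamma=2$. Homogeneity gives the stated regularity of $R$.

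Fix $\lambda>0$ and put $y_\tau=(0,\lambda(1,\tau))$ for $|\tau|\le1$. Suppose that $D=(D_1,\dots,D_4):[-1,1]\to\mathbb R^4$ is continuous and that, for $\tau\ne0$,
$$D(\tau)=t(\tau)(Ry_\tau-y_\tau)=\lambda t(\tau)\big(0,\ \rho_\gamma(1,\tau),\ -1,\ -\tau\big). \tag{3.12}$$
The third coordinate shows that $t(\tau)$ has a limit $t_0$ as $\tau\to0$. If $t_0=0$, then $D(0)=0$.

When $\gamma=0$, the one-sided limits of $D_2$ at $0$ are $\pm\lambda t_0$, so $t_0=0$. When $0<\gamma<1$, we have $D_2(0)=0$ and $|D_2(\tau)|/|\tau|^\gamma\to\lambda|t_0|$. So again $t_0=0$ if $D$ is Hölder near $0$ with an exponent larger than $\gamma$.

For a mapping $T$ as in (i) or (ii), Theorem 3.2(ii) allows us to take $D(\tau)=Ty_\tau-y_\tau$. Hence $y_0\in F(T)\setminus V$, and $T=I$ by Theorem 3.2(iii).

For (iii), suppose that $T\ne I$ is nonexpansive and fixes $V$ pointwise. Then $F(T)=V$, so Lemmas 2.2 and 2.3 give a norm-one linear projection $P$ onto $V$. Apply (3.2) to $P$. Since $Px\in V$, we must have $t(x)=1$. Thus $P=R$ on $\{w_2\ne0\}$, and hence everywhere by continuity. But $\rho_2$ is not linear: its values at $e_1$, $e_2$, and $e_1+e_2$ are $0$, $1$, and $1/\sqrt2$. □

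So boundedness cannot be omitted from Theorem 3.1. Nor can $\varepsilon$ be taken to be $0$. Indeed, if $B$ is the unit ball of $Y_2$, then $R|_B$ has fixed point set $V\cap B$. If this set belonged to $\mathcal N(B)$, Lemma 2.2 would give a nonexpansive retraction $Q$ of $B$ onto it. By the Arzelà–Ascoli theorem, a subsequence of $nQ(\cdot/n)$ would converge to a nonexpansive retraction of $Y_2$ onto $V$, contradicting Theorem 3.3(iii).

We next show that strict convexity alone is not enough in Theorem 3.1. The idea is to reproduce the limits (3.8) along a bounded sequence of fixed points.

**Theorem 3.4.** *Every infinite-dimensional strictly convex Banach space $X$ has an equivalent strictly convex norm whose closed unit ball $B$ satisfies $\mathcal K(B)\ne\mathcal Q(B)$.*

*Proof.* Write $X=Y\oplus Z$ with $\dim Y=4$ and $Z$ closed. Identify $Y$ with $Y_0$, denote its norm by $\|\cdot\|_Y$, and keep the original norm on $Z$. Then
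$$\|(y,z)\|_0=(\|y\|_Y^2+\|z\|^2)^{1/2}$$
is an equivalent strictly convex norm. Take $f_n,z_n$ from Lemma 2.4 and a dense sequence $(\theta_n)_{n\ge1}$ in $\mathbb S$.

*Step 1. Define the norm.*

The functions
$$\sigma_n(y,z)=\max\{20f_n(z)+b_{\theta_n}(y),\ -20f_n(z)+b_{\theta_n}(-y)\}$$
are seminorms. By (3.9), $\sigma_n(y,z)\le20|f_n(z)|+\|y\|_Y$. Define the equivalent norm
$$\|x\|_1=\max\Big\{2\|x\|_0,\ \sup_{n\ge1}\big(\sigma_n(x)+2^{-n}\|x\|_0\big)\Big\}. \tag{3.13}$$
This is a supremum of strictly convex norms. For $x\ne0$ we have $\limsup_n\sigma_n(x)\le\|x\|_0<2\|x\|_0$, so one of these norms attains the supremum at $x$. Applying this at the midpoint of two distinct unit vectors shows that $\|\cdot\|_1$ is strictly convex. Note also that $\|(y,0)\|_1=2\|y\|_Y$.

Let $B$ be the closed unit ball of $\|\cdot\|_1$, and put $\Omega=B\cap(V\oplus Z)$.

*Step 2. Show that $\Omega\in\mathcal Q(B)$.*

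Put $\widetilde R(y,z)=(Ry,z)$. By Theorem 3.2(i), (3.9), and the oddness of $R$, this mapping increases none of the norms in (3.13). It also commutes with translations by $V\oplus Z$. Hence it restricts to a quasi-nonexpansive retraction of $B$ onto $\Omega$.

*Step 3. Show that $\Omega\notin\mathcal K(B)$.*

Let $T:B\to B$ be continuous and quasi-nonexpansive with $\Omega\subset F(T)$. Put $c=1/25$ and $p_n=(0,-cz_n)$. By (2.1), $\|p_n\|_1\le22c<1$, so $p_n\in\Omega$.

Let $x=(y,0)$ with $\|y\|_Y\le c$, so that $x\in B$. Then
$$\|x-p_n\|_0\le5c,\qquad \sigma_m(x-p_n)\le11c\quad(m\ne n),\qquad \sigma_n(x-p_n)=20c+b_{\theta_n}(y)\ge19c.$$
Thus the $n$th term dominates in (3.13). Writing $Tx=(y',z')$, we obtain
$$20c+20f_n(z')+b_{\theta_n}(y')\le\|Tx-p_n\|_1\le\|x-p_n\|_1\le20c+b_{\theta_n}(y)+5c\,2^{-n}.$$
Since $f_n(z')\to0$ and every $\theta\in\mathbb S$ is a subsequential limit of $(\theta_n)$, it follows that
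$$b_\theta(y')\le b_\theta(y)\qquad(\theta\in\mathbb S). \tag{3.14}$$

Choose $\lambda>0$ so small that all the points $y_\tau$ in (3.12) have norm at most $c$. Let $D(\tau)$ be the $Y$-component of $T(y_\tau,0)-(y_\tau,0)$. By (3.14) and Step 4 of the proof of Theorem 3.2, the continuous function $D$ has the form (3.12) with $\gamma=0$. As shown there, $D(0)=0$. Hence $T(y_0,0)=(y_0,z')$ for some $z'$. Because $0\in F(T)$,
$$2\big(\|y_0\|_Y^2+\|z'\|^2\big)^{1/2}\le\|T(y_0,0)\|_1\le\|(y_0,0)\|_1=2\|y_0\|_Y.$$
So $z'=0$, and $(y_0,0)$ is a fixed point of $T$ outside $\Omega$. □

## 4. Applications

Theorem 1.1 shows that $\mathcal L(C)$ is closed under nonempty finite intersections. The same holds for arbitrary families, and in some cases no continuity is needed.

**Theorem 4.1.** *Let $\{T_i\}$ be any family of quasi-nonexpansive self-mappings of $C$ with $\Omega=\bigcap_iF(T_i)\ne\emptyset$. Assume either that*

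*(a) every $T_i$ is locally Lipschitz, or that*

*(b) $X$ is uniformly convex in every direction and $\Omega$ is bounded.*

*Then, for each $\varepsilon>0$, the set $\Omega$ is the fixed point set of a single $(1+\varepsilon)$-Lipschitz quasi-nonexpansive self-mapping of $C$.*

*Proof.* For each $x\in C\setminus\Omega$, choose $i(x)$ with $T_{i(x)}x\ne x$. In case (a), apply Lemma 2.5 with $S_x=T_{i(x)}$ on a small neighborhood of $x$. In case (b), apply Theorem 3.1 to the mapping that fixes $\Omega$ and sends each $x\notin\Omega$ to $T_{i(x)}x$. □

We can also identify the spaces in which the hypotheses make no difference for any choice of strictly convex norm.

**Theorem 4.2.** *Let $X$ be a strictly convex Banach space.*

*(i) Fix any one of the three inclusions in (1.2), with $C=X$. It is an equality for every equivalent strictly convex norm if and only if $\dim X\le3$.*

*(ii) The equality $\mathcal L(C)=\mathcal Q(C)$ holds for every equivalent strictly convex norm and every bounded $C$ if and only if $\dim X<\infty$.*

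*Proof.* Part (ii) follows from Theorems 3.1 and 3.4. The "if" part of (i) is Lemma 2.6.

If $\dim X\ge4$, renorm $X$ as $Y_\gamma\oplus_2Z$, and let $P$ be the coordinate projection onto $Y_\gamma$. We claim that $V$ belongs to one of the four families for $X$ exactly when it belongs to the same family for $Y_\gamma$. In one direction, replace a mapping $S$ of $Y_\gamma$ by $SP$. In the other, replace a mapping $T$ of $X$ by $PT|_{Y_\gamma}$. This creates no new fixed points, since $PTy=y$ and $\|Ty\|\le\|y\|$ force $Ty=y$. Now apply Theorem 3.3 with $\gamma=2$, $1/2$, and $0$, respectively. □

Finally, in infinite dimensions the sets covered by Theorem 1.1 need not even be Lipschitz retracts.

**Theorem 4.3.** *Let $X$ be uniformly convex. Every closed subspace $E$ of $X$ belongs to $\mathcal L(X)$ for a suitable equivalent uniformly convex norm. Consequently, $X$ is isomorphic to a Hilbert space if and only if, for every equivalent uniformly convex norm, all members of $\mathcal L(X)$ are Lipschitz retracts of $X$.*

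*Proof.* Put $\|x\|_E=\|x\|+2d(x,E)$. Suppose that $\|x_n\|_E=\|y_n\|_E=1$ and $\|x_n+y_n\|_E\to2$. Then $\|x_n\|+\|y_n\|-\|x_n+y_n\|\to0$, while $\|x_n\|,\|y_n\|\in[1/3,1]$. Uniform convexity gives $x_n/\|x_n\|-y_n/\|y_n\|\to0$. Taking $\|\cdot\|_E$-norms yields $1/\|x_n\|-1/\|y_n\|\to0$, and so $x_n-y_n\to0$. Hence $\|\cdot\|_E$ is uniformly convex.

For $x\notin E$, choose $m\in E$ with $\|x-m\|<2d(x,E)$. The same inequality holds for all $y$ near $x$. For such $y$ and all $p\in E$,
$$\|m-p\|_E=\|m-p\|\le\|y-p\|+\|y-m\|<\|y-p\|_E.$$
Lemma 2.5 with $S_x\equiv m$ shows that $E\in\mathcal L(X)$ for the new norm.

If $X$ is not isomorphic to a Hilbert space, it has an uncomplemented closed subspace $E$ by the Lindenstrauss–Tzafriri theorem [18]. By Lemma 2.3, $E$ is not a Lipschitz retract. Conversely, if $X$ has an equivalent Hilbert norm, the metric projections for that norm are Lipschitz retractions onto all nonempty closed convex sets. □

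*Remark 4.4.* Theorem 4.1 extends the conclusion $\bigcap_iF(T_i)\in\mathcal L(C)$ of [2, Lemma 2.6] to arbitrary families. By Theorem 3.3(i), the plane $V\subset Y_0$ is a quasi-nonexpansive retract that is not the common fixed point set of any family of continuous quasi-nonexpansive self-mappings of $Y_0$. Theorem 1.2 shows that the norm of this example cannot be smooth. Lemma 2.6 is proved only for $C=X$, and we have not decided whether it holds for all closed convex domains in dimension three.
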